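# Exact Conditions and Sharp Small-Noise Attenuation for the Stochastic Synchronization of Genetic Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: Li, Chen and Aihara found linear matrix inequalities (LMIs) under which the synchronization error of $N$ identical genetic oscillators is at most $\gamma$ times the noise energy. Their condition is only sufficient, and it does not identify the best $\gamma$.

**Results**: We consider identical cells with a stable linear part and bounded regulation terms. A network that synchronizes without noise has a finite $\gamma$ if and only if its transverse eigenvalues lie in a stability region determined by one cell. We also find the optimal level $\gamma_0$ for small noise.

We then drop global synchronization and start the cells together on any attractor. Suppose that the weights are $O(1/N)$ and the transverse spectrum lies in a fixed compact part of that attractor's stability region. For small noise of size $\sigma$, the level $\gamma_0+\varepsilon$ holds up to time $\exp(c/\sigma^2)$, with constants independent of $N$. The time becomes $\exp(cN/\sigma^2)$ if the noise is additive and nondegenerate and one driven cell is entrained from a dense set of states. We verify these conditions for quorum-sensing repressilators near the onset of oscillation with a weak autoinducer response, where the LMIs are infeasible.

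**Conclusion**: Under these conditions, computations in the dimension of one cell control the noise response of a population of any size.

## Background

Cellular clocks are noisy, yet populations of them can keep a common rhythm. Li, Chen and Aihara [1] measured this robustness by a disturbance attenuation level $\gamma$. Their Proposition 1 guarantees a given level whenever certain LMIs are feasible, and their example is the quorum-sensing repressilator of [2]. Later work introduced external control [3], input–output conditions [4], contraction estimates [5] and state-dependent noise [6, 7]. These results are again sufficient conditions, imposed throughout the state space.

A second line of work linearizes about the synchronous motion. Transverse exponents decide local stability of a fixed noise-free network [8, 9], and they were recently computed for a circadian model in [10]. The closest estimate of the noise response is that of Medvedev [11]. It is a leading-order expansion about a limit cycle on a finite time interval, and it explicitly leaves large deviations aside.

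Long-time results for large populations are known for special structures. Luçon and Poquet [12] reach times of order $N$ near a periodic state, when the local dynamics is slow compared with a nondegenerate all-to-all coupling. Coppini [13] treats Kuramoto oscillators on graphs. Monmarché [14] obtains times exponential in $N$ near stationary states of mean-field gradient systems.

This paper replaces the sufficient condition of [1] by a necessary and sufficient one, and finds the best attenuation level for small noise. It then proves that level, uniformly in $N$ and over exponentially long times, for dense networks that need not synchronize globally. The graph may be directed, and the coupling may be weak and act through a single species. To our knowledge, no earlier result gives such a bound. The main difficulty is that a large noisy population contains cells far from the common orbit, so the network cannot simply be linearized. Notations are collected in Appendix A.

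## Results

### Theoretical Results

We study the network of [1],

$$dx_i=\Big[F(x_i)+\sum_{j=1}^N G_{ij}Dx_j\Big]dt+v_i(t)\,dw_i,\qquad i=1,\dots,N. \tag{1}$$

Here $N\ge2$, $x_i\in R^n$, $D\in R^{n\times n}$, $G_{ij}\ge0$ for $i\ne j$, and $d_i=-G_{ii}=\sum_{j\ne i}G_{ij}$. The $w_i$ are independent vector Wiener processes. The intensity matrices $v_i$ are progressively measurable and square integrable, so they may depend on the state.

**Standing assumption.** $F(y)=Ay+\Phi(y)$, where $A$ is Hurwitz and $\Phi$ is $C^1$ and bounded, with bounded derivative.

This covers the Michaelis–Menten and Hill models of [1] with a stable linear part, once the regulation functions are extended boundedly to negative arguments.

Let $U$ be symmetric and irreducible, with zero row sums and nonpositive off-diagonal entries, scaled so that $\|U\|\le1$. Put $|x|_U^2=\sum_{i<j}(-U_{ij})|x_i-x_j|^2$. For cells with a common initial state, the attenuation inequality is

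$$\mathbf E\int_0^T|x(t)|_U^2\,dt\le\gamma\sum_i\mathbf E\int_0^T|v_i(t)|^2dt. \tag{2}$$

The following is the definition of [1], with the range of initial states made explicit.

*Definition 1*: The network is *stochastically synchronous on $\mathcal B\subset R^n$ with attenuation $\gamma$* if two conditions hold. First, without noise, $x_i-x_j\to0$ from every initial state. Second, (2) holds with $T=\infty$ for all common initial states in $\mathcal B$ and all deterministic $v_i\in L_2[0,\infty)$.

Let $\phi_t$ be the flow of one cell and $J=F'$. An *attractor* is a nonempty compact, invariant, asymptotically stable set $\mathcal K$ of this flow. One example is a stable limit cycle. Another is the global attractor $\mathcal A$, which contains every compact invariant set, including unstable equilibria. Let $Y_{s,\lambda}$ solve

$$\dot Y=(J(\phi_ts)-\lambda D)Y,\qquad Y(0)=I.$$

*Definition 2*: The *stability region* $\mathcal S(\mathcal K)$ is the set of $\lambda\in\mathbb C$ for which $A-\lambda D$ is Hurwitz and

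$$\sup_{s\in\mathcal K}\|Y_{s,\lambda}(t)\|<1\quad\text{for some }t>0. \tag{3}$$

Condition (3) is a uniform version of the master stability condition [8]. On a limit cycle it says that $n$ Floquet multipliers lie inside the unit circle. The Hurwitz condition is automatic for $\mathrm{Re}\,\lambda\ge0$ when $A$ is triangular and $D$ is diagonal and nonnegative.

Let $\Pi=I-N^{-1}\mathbf 1\mathbf 1^T$, with columns $\xi_i$, and let $L$ be the restriction of $-\Pi G$ to $\mathbf 1^\perp$. Its eigenvalues, called *transverse*, are those of $-G$ with one zero removed. On $\mathbf 1^\perp\otimes R^n$, let $\Psi_s$ solve $\dot\Psi=(I\otimes J(\phi_ts)-L\otimes D)\Psi$ with $\Psi(0)=I$. Define

$$\gamma_0^T(\mathcal K)=\sup_{s\in\mathcal K,\ i,\ |y|=1}\int_0^T|\Psi_s(t)(\xi_i\otimes y)|_U^2\,dt,\qquad \gamma_0(\mathcal K)=\gamma_0^\infty(\mathcal K). \tag{4}$$

**Theorem 1.** *Let $\mathcal B$ be a bounded set containing $\mathcal A$. The network (1) is stochastically synchronous on $\mathcal B$ with some finite attenuation if and only if*

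*(i) without noise, $x_i-x_j\to0$ from every initial state, and*

*(ii) every transverse eigenvalue lies in $\mathcal S(\mathcal A)$.*

*In that case a finite attenuation also holds for state-dependent intensities, and every admissible $\gamma$ is at least $\gamma_0(\mathcal A)$. Moreover, for each $\varepsilon>0$ there is $\sigma>0$ such that (2) holds with $T=\infty$ and $\gamma=\gamma_0(\mathcal A)+\varepsilon$, whenever the common initial state lies in $\mathcal A$ and all $|v_i|\le\sigma$.*

Under the standing assumption, every network that satisfies the LMIs of [1] at level $\gamma$ therefore satisfies (i) and (ii), with $\gamma_0(\mathcal A)\le\gamma$.

Theorem 1 also shows that Definition 1 is demanding. It forces even the unstable equilibrium of the cell to be stable against desynchronizing perturbations, and weak coupling cannot achieve this. Our main result asks for stability only along the attractor that the cells follow.

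Let $\mathcal G(\Sigma,\Lambda)$ be the class of networks, of all sizes, whose transverse eigenvalues lie in $\Sigma$ and whose weights satisfy $G_{ij}\le\Lambda/N$ for $i\neq j$. Every individual network belongs to such a class. The all-to-all networks $G_{ij}=\kappa/N$ all belong to $\mathcal G(\{\kappa\},\kappa)$.

*Definition 3*: *Recapture holds at $d\ge0$* if, for every $s\in\mathcal K$, the solution of

$$\dot y=F(y)+dD(\phi_ts-y) \tag{5}$$

satisfies $y(t)-\phi_ts\to0$ for a dense set of initial values in $R^n$.

**Theorem 2.** *Let $\mathcal K$ be an attractor, let $\Sigma\subset\mathcal S(\mathcal K)$ be compact, and let $\Lambda,\varepsilon,\nu>0$. Then $\gamma_0(\mathcal K)$ is bounded on $\mathcal G(\Sigma,\Lambda)$. There are $c,\sigma_0>0$ such that (a) and (b) hold for every network in this class, every $U$, every common initial state in $\mathcal K$, and all intensities with $|v_i|\le\sigma\le\sigma_0$.*

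*(a) Inequality (2) holds with $\gamma=\gamma_0(\mathcal K)+\varepsilon$ for all $T\le\exp(c/\sigma^2)$.*

*(b) Suppose also that recapture holds at every $d\in\Sigma\cap[0,\Lambda]$, and that the $v_i$ are deterministic with $v_iv_i^T\ge\nu\sigma^2I$. Then the same inequality holds for all*
$$T\le\exp(cN/\sigma^2).$$
*With probability at least $1-\exp(-cN/\sigma^2)$, throughout this time the population mean stays within $\varepsilon$ of $\mathcal K$ and the root-mean-square deviation from the mean is at most $\varepsilon$.*

*(c) Conversely, take any network and any $\sigma>0$. If (2) holds for all common initial states in $\mathcal K$ and all deterministic intensities bounded by $\sigma$, then $\gamma\ge\gamma_0^T(\mathcal K)$. If a transverse eigenvalue violates (3), then $\gamma_0(\mathcal K)=\infty$.*

Since $\gamma_0^T$ increases to $\gamma_0$, part (c) shows that the level in (a) is optimal and that (3) is necessary. In (b), $\gamma_0$ is only an upper bound, because persistent noise is not concentrated at the worst phase. Two further features of (a) cannot be removed.

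*The order of the horizon.* Two weakly coupled bistable cells have a stable desynchronized equilibrium. Nondegenerate noise acting for one time unit sends them into its basin with probability at least $e^{-C/\sigma^2}$. Hence (2) fails at times $e^{C'/\sigma^2}$.

*A restriction on the weights.* Take $n=1$, $F(y)=-y$, $D=-3/4$, $U=\Pi$, and the directed chain $G_{i,i-1}=1$. Every transverse eigenvalue equals $1\in\mathcal S(\{0\})$. Each link nevertheless amplifies low frequencies by a factor close to $3$, so $\gamma_0\to\infty$ with $N$.

The proofs are in Appendices B–D.

### An Example

Consider the repressilator with quorum sensing [1, 2]. Write $a_j$ and $p_j$ for the mRNAs and proteins of *tetR*, *cI* and *lacI*. Write $S$ for the autoinducer and $\bar S$ for its population mean. With unit degradation and translation rates, each cell obeys

$$\begin{aligned}&\dot a_1=-a_1+h(p_3),\qquad \dot a_2=-a_2+h(p_1),\qquad \dot a_3=-a_3+h(p_2)+k_af(S),\\ &\dot p_j=-p_j+a_j,\qquad \dot S=-k_0S+k_1p_1+\kappa(\bar S-S),\end{aligned} \tag{6}$$

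where $h(p)=\alpha_0/(\mu+(p^+)^m)$ and $f(S)=S/(\mu_s+|S|)$. This is (1) with $G_{ij}=\kappa/N$ and $D$ the projection onto $S$.

**Theorem 3.** *Fix $k_0\ge1/3$ and $k_1,\mu_s,\kappa>0$. Put $\mu=(m+1)/(m-1)$ and $\alpha_0=\mu+1$. If $m>11/3$ is close enough to $11/3$, and then $k_a>0$ is small enough, the cell has a stable limit cycle $\mathcal K$ such that $\kappa\in\mathcal S(\mathcal K)$ and recapture holds at $\kappa$, while $\kappa\notin\mathcal S(\mathcal A)$. These properties persist under small changes of all parameters, including the unit rates.*

Theorem 2(a) and (b) thus apply to these populations for every $N$. By Theorem 1, they have no finite attenuation on any $\mathcal B\supset\mathcal A$ in the sense of Definition 1. The LMIs of [1] are therefore infeasible for every $N$ and $\gamma$, and so is any other sufficient condition for that property. The proof is in Appendix E.

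The same obstruction affects the parameter values simulated in [1], if the sector bounds are to hold at all concentrations. There the repression has slope $-7.2/2.3^2<-1.35$ at concentration $1$. The proof in [1] uses only the sector bounds, so feasible LMIs would also cover linear repressions of slope $-1.35$ with no autoinducer response. The repressilator loops are then uncoupled and have the eigenvalue

$$\tfrac1{10}\Big(-4.5+\sqrt{0.25+27e^{i\pi/3}}\Big).$$

Its real part is positive, since $\mathrm{Re}\sqrt{27e^{i\pi/3}}=4.5$. We have not checked the hypotheses of Theorem 2 at those particular values.

### Synthesis

For small noise, Theorem 2 suggests choosing the coupling to minimize $\gamma_0(\mathcal K)$. Let $G$ be symmetric and $U=\Pi$, and let $\psi_k$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_k$. Expanding (4) gives

$$\gamma_0(\mathcal K)=\max_{s\in\mathcal K,\ i}\Big\|\sum_k\psi_k(i)^2P_{\lambda_k}(s)\Big\|,\qquad P_\lambda(s)=\int_0^\infty Y_{s,\lambda}^TY_{s,\lambda}\,dt. \tag{7}$$

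Along a limit cycle, $P_\lambda$ is the periodic solution of the $n\times n$ equation

$$\dot P+P(J-\lambda D)+(J-\lambda D)^TP+I=0.$$

For all-to-all coupling, $\gamma_0=(1-1/N)\max_s\|P_\kappa(s)\|$.

The level certified by the LMIs can exceed $\gamma_0$ by any factor. Take $F(y)=-y$, $D=1$ and two equal groups of cells, with weights $1/N$ between groups and $(2\kappa-1)/N$ within them, where $\kappa\ge1$. The transverse eigenvalue $1$ forces $\gamma>1/4$ in the LMIs, whereas (7) gives $\gamma_0\le\frac1{4N}+\frac1{2(1+\kappa)}$.

## Conclusion and Outlook

We have characterized when a network of identical genetic oscillators has a finite attenuation level, and found the optimal level for small noise. For dense networks, stability along one attractor gives this level over exponentially long times, uniformly in $N$. With recapture and nondegenerate additive noise, the exponent grows in proportion to $N$.

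Several limits remain. Condition (i) of Theorem 1 is part of Definition 1, and we give no new test for it. The constants $c$ and $\sigma_0$ and the level for large noise are not explicit, so the LMIs remain useful when they are feasible. Theorem 3 is perturbative. Nonidentical cells, delays and uniform bounds on sparse graphs are not treated.

## Method

No simulation is used. Besides standard martingale inequalities and Hopf bifurcation theory [15], we use the following facts.

1. For a centred Gaussian measure, a symmetric set $B$ and a shift $h$ of Cameron–Martin norm $|h|$, one has $\mathbf P(B+h)\ge e^{-|h|^2/2}\mathbf P(B)$.
2. Hyperbolic fixed points and compact normally hyperbolic manifolds persist under $C^1$-small perturbations. The fixed points, and the manifolds when they are attracting, are the maximal invariant sets in fixed neighbourhoods [16].
3. For a continuous family of systems with a common compact absorbing set, global attractors and their Morse decompositions are upper semicontinuous [17, 18].

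The comparison of escape and return costs in Appendix D follows the ideas of Freidlin and Wentzell [19].

## Appendices

### A. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm of a matrix, and $a^+=\max(a,0)$. For a stacked vector, $\|x\|^2=N^{-1}\sum_i|x_i|^2$. For a matrix, $|\cdot|_U^2$ is summed over the columns. We abbreviate $\Pi\otimes I$ to $\Pi$.

Positive constants $C,c$ may change from line to line. In Appendices B and D they depend only on $F,D,\mathcal K,\Sigma,\Lambda,\varepsilon,\nu$.

A bar denotes the population mean. Put $z_i=x_i-\bar x$ and $M_i(t)=\int_0^tv_i\,dw_i$. For integers $k\ge0$, let

$$W_{ki}=\sup_{k\le t\le k+1}|M_i(t)-M_i(k)|,\qquad W_k^2=\frac1N\sum_iW_{ki}^2.$$

On $\mathcal G(\Sigma,\Lambda)$ we have $\|G\|\le2\Lambda$, and (1) gives

$$d\bar x=[F(\bar x)+b_0]dt+d\bar M,\qquad dx_i=[F(x_i)+d_iD(\bar x-x_i)+b_i]dt+dM_i, \tag{8}$$

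where $b_i=\sum_{j\ne i}G_{ij}Dz_j$ and $|b_0|+|b_i|\le C\|z\|$.

Let $R(t,u)$ be the transition matrix of an exponentially stable linear system with bounded coefficients. Integration by parts on each unit interval gives the pathwise bound

$$\Big\|\int_{t_0}^tR(t,u)\,dM(u)\Big\|\le C\sum_{k<t}e^{-c(t-k)}W_k. \tag{9}$$

The same holds for one cell, with $W_{ki}$ in place of $W_k$.

### B. Estimates uniform in the network

Fix $\mathcal K$, $\Sigma$ and $\Lambda$ as in Theorem 2.

**Lemma 1.** *There are $C_0\ge1$ and $c_0>0$ such that, on $\mathcal G(\Sigma,\Lambda)$ and for $s\in\mathcal K$, both $\Psi_s(t)$ and $\exp t(I\otimes A-L\otimes D)$ have norm at most $C_0e^{-c_0t}$. Moreover, $\max_i\mathrm{dist}(d_i,\Sigma)\to0$ as $N\to\infty$, uniformly on the class.*

*Proof.* We first bound the resolvent by Carleman's determinant argument. The off-diagonal part of $G$ has Frobenius norm at most $\Lambda$, so $|L-L^*|\le2\Lambda$. In a Schur basis write $L=L_0+L_1$, with $L_0$ diagonal and $L_1$ strictly upper triangular. Then $|L_1|\le2\Lambda$.

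Let $\mathrm{dist}(\lambda,\Sigma)\ge\eta$ and $V=(\lambda-L_0)^{-1}L_1$. The squared singular values $\mu_1\le\mu_2\le\cdots$ of $I-V$ have product $1$, and $\sum_j(\mu_j-1)=|V|^2$. Hence

$$\mu_1^{-1}=\prod_{j>1}\mu_j\le\exp\sum_{j>1}(\mu_j-1)\le e^{1+|V|^2},$$

and so

$$\|(\lambda-L)^{-1}\|\le\eta^{-1}\exp\big(\tfrac12+2\Lambda^2/\eta^2\big). \tag{10}$$

By continuity and the cocycle property, $\mathcal S(\mathcal K)$ is open, and $Y_{s,\lambda}(t)$ and $e^{t(A-\lambda D)}$ decay exponentially, uniformly on its compact subsets. Fix a cycle of contours in $\mathcal S(\mathcal K)\setminus\Sigma$ that winds once around $\Sigma$. Since $Y_{s,\lambda}(t)$ is entire in $\lambda$,

$$\Psi_s(t)=\frac1{2\pi i}\oint(\lambda-L)^{-1}\otimes Y_{s,\lambda}(t)\,d\lambda,$$

as both sides solve the same initial value problem. With (10), this formula and its analogue for $A$ prove the first claim.

Finally, $|\xi_i|^2\ge1/2$ and $|(L-d_i)\xi_i|\le\Lambda/\sqrt N$. For large $N$ this contradicts (10) unless $\mathrm{dist}(d_i,\Sigma)<\eta$. ∎

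In particular, $\gamma_0\le C_1^2$, where $C_1^2=C_0^2/(2c_0)$. Since $\Phi$ is bounded, Lemma 1 and (9) also give, for $z(0)=0$,

$$\|z(t)\|\le C+C\sum_{k<t}e^{-c(t-k)}W_k. \tag{11}$$

**Lemma 2.** *Let $|v_i|\le\sigma\le1$. Then $\mathbf P(W_{ki}>a)\le2n\exp(-a^2/(2n\sigma^2))$. For each $\theta>0$ there are $C_\theta,c_\theta>0$ such that*

$$\mathbf E\big[W_{ki}^2\,1\{W_{ki}>\theta\}\big]\le C_\theta e^{-c_\theta/\sigma^2}\,\mathbf E\int_k^{k+1}|v_i|^2dt.$$

*Proof.* The first bound is the exponential martingale inequality, applied to each coordinate. By Doob's inequality, $|M_i-M_i(k)|$ reaches $\theta/2$ in $[k,k+1]$ with probability at most $4\theta^{-2}\mathbf E\int_k^{k+1}|v_i|^2$. To exceed $a\ge\theta$, it must move a further $a/2$ after this stopping time. This has conditional probability at most $2n\exp(-a^2/(8n\sigma^2))$. Multiply the two bounds and integrate over $a$. ∎

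We now compare $z$ with a linear response over a moving window. Take $\tau\ge1$ and $\delta\in(0,1]$, to be chosen below. Let $\hat s(t)$ be a point of $\mathcal K$ nearest to $\bar x(t)$, selected measurably. For each $t$, put

$$t_0=(t-\tau)^+,\qquad s^t(u)=\phi_{u-t_0}\hat s(t_0).$$

Call $t$ *regular* if $|\bar x(u)-s^t(u)|\le\delta$ on $[t_0,t]$. The cells that have strayed are measured by

$$q_i=(|z_i|-\delta)^+,\qquad q^2=\frac1N\sum_iq_i^2.$$

On $[t_0,t]$,

$$dz=\big[(I\otimes J(s^t)-L\otimes D)z+\Pi r\big]du+\Pi\,dM,\qquad r_i=F(x_i)-F(\bar x)-J(s^t)z_i.$$

Always $|r_i|\le C|z_i|$. Let

$$\omega(\delta)=\sup\{\|J(y)-J(s)\|:s\in\mathcal K,\ |y-s|\le3\delta\},$$

which tends to $0$ with $\delta$. For regular $t$, separating the cases $|z_i|\le2\delta$ and $|z_i|>2\delta$ gives $|r_i|\le\omega(\delta)|z_i|+Cq_i$. Put

$$\Xi(t)=\int_{t_0}^t\Psi_{s^t(u)}(t-u)\,\Pi\,dM(u).$$

The matrix in this integral is known at time $t_0$ and is $C^1$ in $u$, so the Itô and pathwise integrals agree. For regular $t$, variation of constants yields

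$$\|z(t)-\Xi(t)\|\le C_0e^{-c_0(t-t_0)}\|z(t_0)\|+C_0\int_{t_0}^t\big(\omega(\delta)\|z\|+Cq\big)du. \tag{12}$$

For other $t$, the same bound holds with the additional term $C\tau\sup_{[t_0,t]}\|z\|$. We always require

$$\varepsilon_1:=C_0e^{-c_0\tau}+C_0\tau\omega(\delta)\le\tfrac12.$$

For $T<\infty$, define

$$\mathcal E=\frac1N\sum_i\mathbf E\int_0^T|v_i|^2dt,\qquad \mathcal D=\mathbf E\int_0^T\Big[q(t)^2+1\{t\text{ not regular}\}\Big(1+\sup_{[t_0,t]}\|z\|^2\Big)\Big]dt.$$

**Lemma 3.** *Given $\varepsilon>0$, one can choose $\tau$ and $\delta$ so that the following holds on $\mathcal G(\Sigma,\Lambda)$ when $z(0)=0$. For all intensities, $\mathbf E\int_0^T\|z\|^2dt\le C(\mathcal E+\mathcal D)$. If all $|v_i|\le1$, then*

$$\frac1N\mathbf E\int_0^T|x|_U^2\,dt\le(\gamma_0+\varepsilon/2)\,\mathcal E+C\mathcal D.$$

*Proof.* Write $\mathcal N(z)^2=\mathbf E\int_0^T\|z\|^2dt$, which is finite because $F$ is Lipschitz. Itô's isometry gives $\mathcal N(\Xi)\le C_1\sqrt{\mathcal E}$. By (12) and Young's convolution inequality,

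$$\mathcal N(z-\Xi)\le\varepsilon_1\mathcal N(z)+C\sqrt{\mathcal D}.$$

This proves the first claim, and also

$$\mathcal N(z-\Xi)\le2\varepsilon_1C_1\sqrt{\mathcal E}+C\sqrt{\mathcal D}. \tag{13}$$

Next, the independence of the $w_i$ gives

$$\mathbf E|\Xi(t)|_U^2=\sum_i\mathbf E\int_{t_0}^t\big|\Psi_{s^t(u)}(t-u)(\xi_i\otimes v_i(u))\big|_U^2\,du.$$

For regular $t$ we have $|s^t(u)-\hat s(u)|\le2\delta$. By Duhamel's formula, $s\mapsto\Psi_s$ is uniformly continuous on the time interval $[0,\tau]$, with a modulus independent of the network. We may therefore replace $s^t(u)$ by $\hat s(u)$ with a small error, and then integrate first in $t$ and use (4). The nonregular times contribute at most $CN\mathcal D$, since $|v_i|\le1$. Thus

$$\frac1N\mathbf E\int_0^T|\Xi|_U^2\,dt\le(\gamma_0+\varepsilon_2)\mathcal E+C\mathcal D,$$

where $\varepsilon_2\to0$ as $\delta\to0$ for fixed $\tau$. Combine this with (13), using $|x|_U=|z|_U$, $\|U\|\le1$ and $\gamma_0\le C_1^2$. Taking $\tau$ large and then $\delta$ small proves the second claim. ∎

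From now on $\tau$ and $\delta$ are fixed. The next lemma is deterministic and holds for any continuous forcing $M$ on $[0,t_1]$.

**Lemma 4.** *For each $\eta\in(0,1]$ there is $\alpha\in(0,\eta]$ with the following property on $\mathcal G(\Sigma,\Lambda)$. Suppose that $\|z(0)\|$, $\mathrm{dist}(\bar x(0),\mathcal K)$, all $W_k$ with $k<t_1$, and $\sup_{[0,t_1]}q$ are at most $\alpha$. Then every $t\le t_1$ is regular, and*

$$\|z(t)\|\le\eta,\qquad\mathrm{dist}(\bar x(t),\mathcal K)\le\eta.$$

*If $\eta\le\delta/\sqrt N$, the hypothesis on $q$ can be omitted, and $q=0$.*

*Proof.* Given $\eta_2\le\eta$, asymptotic stability provides $\eta_3$ and $\ell$ with the following property. Orbits of $\phi$ that start within $\eta_3$ of $\mathcal K$ stay within $\eta_2/2$ of it, and are within $\eta_3/2$ of it at time $\ell$.

Let $\alpha<\eta_1\le\min(\eta,\eta_3)$. As long as $\|z\|\le\eta_1$, (8) and Gronwall's inequality show that $\bar x$ follows $\phi$ over any interval of length $\max(\ell,\tau)$ with error $O(\eta_1)$. For small $\eta_1$, induction over intervals of length $\ell$ keeps $\bar x$ within $\eta_2$ of $\mathcal K$. If $\eta_2$ and $\eta_1$ are small enough, all these times are regular.

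Now (9) and (12) give $\sup\|z\|\le\frac12\sup\|z\|+C\alpha$ up to the first time at which $\|z\|=\eta_1$. For small $\alpha$ there is no such time. If $\eta\le\delta/\sqrt N$, then $\|z\|\le\eta_1$ already implies $q=0$. ∎

### C. Proofs of Theorem 2(c) and Theorem 1

*Theorem 2(c).* Start at $s\in\mathcal K$, and fix $i$ and a unit vector $y$. Let $v_i$ have the single nonzero column $ah^{-1/2}y$ on $[0,h]$, and let all other intensities vanish. The noise energy is $a^2$.

As $a\to0$, the process $z/a$ converges pathwise to the solution of the linearized equation. Apply Fatou's lemma and Itô's isometry in (2), and then let $h\to0$. This gives

$$\int_0^T|\Psi_s(t)(\xi_i\otimes y)|_U^2\,dt\le\gamma.$$

Now suppose that $\gamma_0<\infty$. The vectors $\xi_i\otimes y$ span $\mathbf 1^\perp\otimes R^n$, on which $|\cdot|_U$ is a norm. Hence $\sup_s\int_0^\infty\|\Psi_s\|^2dt<\infty$. Following Datko [20], use

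$$\Psi_s(t)=\Psi_{\phi_us}(t-u)\Psi_s(u).$$

Averaging over $u\in[t-1,t]$ shows that $\Psi$ is bounded. Averaging over $u\in[0,t]$ then gives $\|\Psi_s(t)\|^2\le C/t$. Restricting to an eigenvector of $L$ proves (3). ∎

*Necessity in Theorem 1.* Condition (i) is part of Definition 1. The argument above gives $\gamma\ge\gamma_0(\mathcal A)$ and (3). Repeat it with $a\to\infty$. Since $\Phi$ is bounded, $z/a$ now converges to the solution of the linear equation with matrix $I\otimes A-L\otimes D$. The exponential of this matrix is therefore square integrable, so every $A-\lambda D$ is Hurwitz.

*Sufficiency in Theorem 1.* Use Appendix B with $\mathcal K=\mathcal A$ and $\Sigma$ the transverse spectrum. Constants may now depend on the network and on $\mathcal B$. Set $v=0$ after time $T$.

The matrix $I\otimes A+G\otimes D$ is Hurwitz, so noise-free orbits are bounded. By (i), their limit sets are compact invariant subsets of the diagonal, and so lie in $\Delta=\mathbf 1\otimes\mathcal A$. By Lemma 4 with $M=0$, the set $\Delta$ is stable. Hence it attracts bounded sets uniformly.

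For $\theta\le1$, put

$$\varrho(t)=\sum_{k<t}e^{-c(t-k)}W_k\,1\{W_k>\theta\}.$$

By (9), $\|x(t)\|\le R(1+\varrho(t))$, with $R$ independent of $\theta$. Uniform attraction and Gronwall's inequality provide $\ell>\tau$ and $\theta$ with the following property. If $\|x(t-\ell)\|\le2R$ and $W_k\le\theta$ for $t-\ell-1\le k<t$, then $t$ is regular and $q(t)=0$.

Both hypotheses hold when $t\ge\ell$ and $\varrho(t)\le\varrho_0:=\theta e^{-c(\ell+1)}$. If $x(0)\in\Delta$, Gronwall's inequality gives the same conclusion for $t<\ell$, after decreasing $\theta$. When $\varrho(t)>\varrho_0$, the integrand of $\mathcal D$ is at most $C(1+\varrho(t)^2)\le C\varrho(t)^2$. For $x(0)\in\Delta$ we obtain

$$\mathcal D\le C\sum_{k,i}\mathbf E\big[W_{ki}^2\,1\{W_{ki}>\theta\}\big], \tag{14}$$

with $C$ independent of $T$. By Doob's inequality this is at most $C\mathcal E$ for all intensities. By Lemma 2 it is at most $Ce^{-c/\sigma^2}\mathcal E$ when $|v_i|\le\sigma\le1$. Lemma 3 now gives both a finite level and the level $\gamma_0+\varepsilon$.

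For a common initial state in $\mathcal B$, (14) still bounds the part of $\mathcal D$ with $t\ge\ell$. For $t<\ell$, comparison with the noise-free synchronous solution gives $\mathbf E\|z(t)-\Xi(t)\|^2\le C\mathcal E$. Using this in place of (12) for those times, the proof of Lemma 3 again gives a finite level. Finally let $T\to\infty$. ∎

### D. Proof of Theorem 2(a) and (b)

Lemma 4 controls the population as long as few cells stray. We now show that a controlled population in turn holds its individual cells.

Choose a compact neighbourhood $\Sigma'\subset\mathcal S(\mathcal K)$ of $\Sigma$. By Lemma 1, there is $N_0$ such that all $d_i$ lie in $\Sigma'$ when $N\ge N_0$. By (8), the pair $(\bar x,x_i)$ is then a two-cell network in $\mathcal G(\Sigma',2\Lambda)$, with transverse eigenvalue $d_i$ and forcing

$$\Big(\bar M+\int b_0\,dt,\ \ M_i+\int b_i\,dt\Big).$$

Apply the last sentence of Lemma 4 to this pair. It gives $\theta\in(0,1]$ with the following property.

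**(P)** Let $u$ be an integer with $|z_i(u)|\le\theta$. Suppose that $\|z\|\le\theta$ and $\mathrm{dist}(\bar x,\mathcal K)\le\theta$ on $[u,t]$, and that $W_k,W_{ki}\le\theta$ for $u\le k<t$. Then $q_i=0$ on $[u,t]$.

The matrices $A-d_iD$ are uniformly Hurwitz. So, as long as $\|z\|$ and $\mathrm{dist}(\bar x,\mathcal K)$ have stayed at most $1$, (8) and (9) give

$$|x_i(t)|+|z_i(t)|\le C+C\sum_{k<t}e^{-c(t-k)}W_{ki}. \tag{15}$$

**Part (a).** Set $v=0$ after time $T$. Take $\alpha$ from Lemma 4 with $\eta=\min(\theta,\delta/\sqrt{N_0})$, and put

$$X_i=\sum_kW_{ki}^2\,1\{W_{ki}>\alpha/2\},\qquad X=\frac1N\sum_iX_i.$$

Then $W_k^2\le\alpha^2/4+X$, and Lemma 2 gives $\mathbf EX\le Ce^{-c'/\sigma^2}\mathcal E$ for some $c'>0$.

Suppose that $X\le x_0$, where $x_0\le\alpha^2/2$. Lemma 4 applies as long as $q\le\alpha$. If $N<N_0$, it gives $q=0$. If $N\ge N_0$, there are two kinds of cell:

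- A cell with $X_i=0$ has $q_i=0$, by (P).
- Any other cell has $X_i\ge\alpha^2/4$, so (15) gives $q_i^2\le C(1+X_i)\le C_2X_i$.

Thus $q^2\le C_2X$. Choose $x_0$ with $C_2x_0<\alpha^2$. By continuity $q$ never reaches $\alpha$, so all times are regular and $q^2\le C_2X$ throughout.

If $X>x_0$, (11) bounds the integrand of $\mathcal D$ by $C(1+X)\le CX$. Altogether,

$$\mathcal D\le CT\,\mathbf EX\le CTe^{-c'/\sigma^2}\mathcal E.$$

Lemma 3 proves (a), with $c=c'/2$ and $\sigma_0$ small. ∎

**Part (b).** On the longer horizon every cell may escape many times. We show that returns are much faster than escapes. Below, $\sigma$ is small enough, independently of $N$. Put

$$c_1=\frac{\theta^2}{2n},\qquad H=\big\lceil e^{c_1/(2\sigma^2)}\big\rceil,\qquad p_*=e^{-c_1/(3\sigma^2)}.$$

*Step 1: escapes.* Call cell $i$ *noisy at $k$* if

$$W_{ji}>\theta\big(1+(k-H-j)^+\big)\quad\text{for some }0\le j\le k.$$

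By Lemma 2, this has probability at most $CHe^{-c_1/\sigma^2}\le p_*$. These events are independent over $i$, because the intensities are deterministic. For a cell that is not noisy at $k$, the right side of (15) is at most a constant $R$ on $[(k-H)^+,k]$, and $R$ does not depend on $\sigma$.

*Step 2: cheap return paths.* Let $P=(s,y,d)$ belong to the compact set

$$\mathcal C=\mathcal K\times\{|y|\le R\}\times(\Sigma\cap[0,\Lambda]).$$

By recapture, there is a solution $\tilde y$ of (5) with $\tilde y(t)-\phi_ts\to0$ and $\tilde y(0)$ arbitrarily close to $y$. The path

$$\tilde y(t)+(1-t)^+(y-\tilde y(0))$$

starts at $y$. It solves (5) with an added input $u_P$ that is supported in $[0,1]$ and bounded by $C|y-\tilde y(0)|$. We may therefore require $\int|u_P|^2dt\le\nu c_1/2$.

At some integer time $\ell_P\ge1$, this path is within $\theta/2$ of $\phi_{\ell_P}s$. By Gronwall's inequality there is $\rho_P>0$ such that $|z_i|\le\theta$ after time $\ell_P$, provided that:

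- $(\bar x,x_i,d_i)$ starts within $2\rho_P$ of $P$;
- the increments of the pair's forcing stay within $\rho_P$ of $(0,\int_0^tu_P)$.

Cover $\mathcal C$ by finitely many balls with centres $P$ and radii $\rho_P$. Over this family, put $\ell=\max\ell_P$ and $\rho=\min\rho_P$. By Lemma 1 and compactness, there is $N_1\ge N_0$ such that every $d_i$ is within $\rho/2$ of $\Sigma\cap[0,\Lambda]$ when $N\ge N_1$. If that set is empty, the class contains only sizes below some $N_1$, and we take $\ell=\rho=1$.

Choose $\eta\le\min(\varepsilon,\theta,\rho/2,\delta/\sqrt{N_1})$. Make it so small that $b_0$, $b_i$ and $\bar M$ contribute at most $\rho/2$ to the forcing over time $\ell$ whenever $\|z\|$ and the $W_k$ are at most $\eta$. Take $\alpha$ from Lemma 4.

*Step 3: returns.* Let $N\ge N_1$. On each interval $[j\ell,(j+1)\ell]$, cell $i$ makes one trial. Select the first centre $P$ within $2\rho_P$ of $(\bar x,x_i,d_i)$ at time $j\ell$, or a fixed centre if there is none. The trial succeeds if the increments of $M_i$ stay within $\rho/2$ of $\int_0^tu_P$ during the interval.

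Given the past, the trials of different cells are independent. The required shift has squared Cameron–Martin norm at most $c_1/(2\sigma^2)$, and the unshifted tube has probability at least $1/2$. Each trial therefore succeeds with conditional probability at least $\frac12e^{-c_1/(4\sigma^2)}$.

Call a cell *unlucky at $k$* if $k\ge H$ and all its trials inside $[k-H,k]$ fail. By successive conditioning, any $a$ specified cells are all unlucky with probability at most

$$\big(1-\tfrac12e^{-c_1/(4\sigma^2)}\big)^{a(H/\ell-2)}\le p_*^{\,a}.$$

*Step 4: closing the estimate.* Call a cell *exceptional at $k$* if it is noisy or unlucky at $k$. For $N<N_1$, call no cell exceptional. Let $\beta_k$ be the exceptional fraction.

Fix $\beta\in(0,\alpha]$. A union bound over sets of cells gives

$$\mathbf P(\beta_k>\beta)\le2^{N+1}p_*^{\beta N/2}.$$

Lemma 2 gives $\mathbf E\exp(W_{ki}^2/(4n\sigma^2))\le C$, so by independence

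$$\mathbf P(W_k>\beta)\le C^Ne^{-N\beta^2/(4n\sigma^2)}.$$

Hence the event $\Omega_0=\{\beta_k\le\beta,\ W_k\le\beta\text{ for all }k\le T\}$ satisfies

$$\mathbf P(\Omega_0^c)\le(T+1)e^{-c_2N/\sigma^2} \tag{16}$$

for some $c_2>0$.

On $\Omega_0$, Lemma 4 applies as long as $q\le\alpha$. For $N<N_1$ it gives $q=0$. For $N\ge N_1$, let $t\in[k,k+1]$ and consider a cell that is not exceptional at $k$.

- If $k<H$, (P) applies from time $0$.
- If $k\ge H$, Steps 1 and 2 show that a successful trial gives $|z_i|\le\theta$ at an integer time in $[k-H,k]$. Then (P) applies from that time.

In both cases $q_i(t)=0$. Applying (15) to the exceptional cells and using Minkowski's inequality gives $q(t)\le C\sqrt\beta+C\beta$. Choose $\beta$ so that this is less than $\alpha$. By continuity, the conclusions of Lemma 4 hold on all of $[0,T]$. With (16) and $c=c_2/3$, this proves the probability statement.

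The right sides of (11) and (15) have uniformly bounded fourth moments, and each cell is exceptional at $k$ with probability at most $2p_*$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal D\le CT\Big(\sqrt{p_*}+\sqrt{\mathbf P(\Omega_0^c)}\Big)\le CTe^{-c_3/\sigma^2}$$

for $T\le\exp(cN/\sigma^2)$ and some $c_3>0$. Since $\mathcal E\ge\nu\sigma^2T$, Lemma 3 completes the proof. ∎

### E. Proof of Theorem 3

Call the six equations for $a_j,p_j$ with $k_a=0$ the *core*. Our choice of $\mu$ and $\alpha_0$ gives

$$h(1)=1,\qquad h'(1)=-g,\qquad h''(1)=0,\qquad h'''(1)>0,\qquad g=\frac{m-1}2,$$

and $|h'|$ has its strict global maximum at $1$.

*Step 1: the core at $m=11/3$.* Here $g=4/3$. Put $\varphi=1-h$ and $\varphi_j=\varphi(p_j)$, with cyclic indices. Then $(p_j-1)\varphi_j>\frac34\varphi_j^2$ unless $p_j=1$. We use a Lyapunov function of the type in Arcak and Sontag [21],

$$V=\sum_j\Big[\tfrac12(a_j-1)^2+\int_1^{p_j}\varphi(p)\,dp\Big].$$

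It is proper, and

$$\dot V=-\sum_j\Big(a_j-1-\frac{\varphi_j-\varphi_{j-1}}2\Big)^2+\frac14\sum_j(\varphi_j-\varphi_{j-1})^2-\sum_j(p_j-1)\varphi_j.$$

Since $\sum_j(\varphi_j-\varphi_{j-1})^2\le3\sum_j\varphi_j^2$, the equilibrium is globally asymptotically stable.

*Step 2: the cycle.* The eigenvalues at the equilibrium solve $(1+\lambda)^6=-g^3$. The root $\lambda(g)=-1+\sqrt g\,e^{i\pi/6}$ crosses the imaginary axis at $g=4/3$, with frequency $\omega_0=1/\sqrt3$. The four roots other than this conjugate pair are stable.

In the critical mode the three proteins have equal amplitudes. Normalize its coordinate $\zeta$ by $p_1-1=\zeta+\bar\zeta+\cdots$. There are no quadratic terms, and the resonant cubic term replaces $g$ by $g-\frac12h'''(1)|\zeta|^2$ in all three repressions. The normal form is therefore

$$\dot\zeta=\lambda(g)\zeta-\frac{h'''(1)}{4\sqrt g}\,e^{i\pi/6}|\zeta|^2\zeta+O(|\zeta|^4). \tag{17}$$

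The bifurcation is supercritical. For $m$ slightly above $11/3$ there is a hyperbolic stable cycle $\Gamma$, on which $p_1=1+2r\cos\vartheta+O(r^2)$. Here $\vartheta$ is the phase, and $r\to0$ as $m\downarrow11/3$.

By Step 1 and upper semicontinuity, the global attractor of the core lies in the neighbourhood described by the Hopf theorem. It thus consists of the equilibrium, $\Gamma$, and orbits from the former to the latter.

*Step 3: the phase response.* Let $Z(\vartheta)$ be the derivative of the asymptotic phase with respect to $a_3$ on $\Gamma$. We compute it by the usual reduction near a Hopf point [22].

The linearized transfer function from an input in the $a_3$ equation to $p_1$ is

$$\frac{-g(1+\lambda)^2}{(1+\lambda)^6+g^3}.$$

Its residue at $\lambda(g)$ is $i/(6\sqrt g)$, and this is the coefficient with which the input enters $\dot\zeta$.

For (17) without its remainder, the function $\mathrm{Im}(e^{-i\pi/6}\log\zeta)/\cos(\pi/6)$ has constant time derivative. It is therefore the asymptotic phase, up to a constant. Since $\sqrt g\cos(\pi/6)\to1$, we get

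$$rZ(\vartheta)\to\tfrac16\sin(\pi/3-\vartheta)\quad\text{uniformly as }r\to0. \tag{18}$$

The omitted terms do not affect this limit. In the coordinates $(\log|\zeta|,\arg\zeta)$, the variational equation along $\Gamma$ has matrix $r^2(B+o(1))$, where $B$ is constant with a simple zero eigenvalue. Its periodic adjoint solution thus converges to the left null vector of $B$. Also, the derivative of the projection along the stable fibres converges to the spectral projection.

*Step 4: the driven cell.* Fix such an $m$. For small $k_a$, the cycle $\Gamma$, together with its periodic autoinducer response, continues to a hyperbolic stable cycle $\mathcal K$. Consider the period map of (5) with $d=\kappa$. It is a diffeomorphism of $R^7$ with a compact absorbing set that is uniform in the parameters.

At $k_a=0$, its global attractor has a Morse decomposition into two sets. One is a hyperbolic unstable fixed point, with the core at equilibrium. The other is a normally attracting circle of fixed points, parametrized by the phase lead $\psi$ of the driven core. For small $k_a$ both sets persist, and every orbit converges to one of them.

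Subtract the equations for the asymptotic phases of the two cores and integrate over one period $T_0$. On the circle this gives, in $C^1$,

$$\psi\mapsto\psi+k_aT_0[Q(\psi)-Q(0)]+o(k_a),\qquad Q(\psi)=\frac1{2\pi}\int_0^{2\pi}Z(\vartheta)\,f\big(S_1(\vartheta)+S_2(\vartheta-\psi)\big)\,d\vartheta.$$

Here $S_1$ and $S_2$ are the periodic responses of the driven cell's autoinducer to its own protein and to the drive, at $k_a=0$. Write

$$\frac{\kappa k_1}{(k_0+i\omega_0)(k_0+\kappa+i\omega_0)}=be^{-i\chi},\qquad b>0.$$

Since $k_0\ge1/3$, we have $0<\chi<2\pi/3$. Moreover,

$$S_1+S_2=k_1/k_0+O(r),\qquad S_2'(\vartheta)=-2rb\sin(\vartheta-\chi)+O(r^2).$$

With (18), this gives

$$Q'(\psi)\to-\tfrac16\,b\,f'(k_1/k_0)\cos(\psi+\chi-\pi/3)$$

uniformly as $r\to0$. Because $\cos(\chi-\pi/3)>0$, for small $r$ the function $Q-Q(0)$ has exactly two zeros on the circle. Both are simple, and $Q'(0)<0$.

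For small $k_a>0$, the period map therefore has a Morse decomposition into three hyperbolic fixed points. The only stable one is the synchronous point $y=s$. The derivative there is the monodromy matrix of $Y_{s,\kappa}$, so (3) holds. The matrix $A-\kappa D$ is triangular with negative diagonal, so $\kappa\in\mathcal S(\mathcal K)$. The stable manifolds of the other two points have measure zero, which proves recapture.

Finally, at $k_a=0$ the matrix $J-\kappa D$ at the cell's equilibrium is block triangular, with the unstable core as one block. This instability persists for small $k_a$, so $\kappa\notin\mathcal S(\mathcal A)$. Hyperbolicity and the Morse decomposition survive small changes of all parameters, which proves the last assertion. ∎
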